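# AdaSGDMax: Robustness to the learning rate, one coordinate at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSGDMax scales gradient descent by the running maximum of an average of squared gradient norms. Wang and Wiens (2020) showed that, given bounded gradients, it converges on strongly convex quadratics for every learning rate, unless its step size tends to the stability threshold $2/\lambda_{\max}$. Their proof follows the norm of the error through a long case analysis. In this work, we follow single eigen-coordinates of the gradient instead, and the proof shrinks to three short steps. It uses only the spectral theorem and the convergence of monotone sequences. It also removes the bounded gradient assumption and shows that the exceptional case never converges.

## 1 Introduction

On a strongly convex quadratic, gradient descent with a fixed step size diverges from almost every starting point once that step size exceeds $2/\lambda_{\max}$. Adaptive methods promise to work without knowledge of this threshold. The main theorem of Wang and Wiens (2020, Theorem 3.1) makes the promise precise for AdaSGDMax, a version of AMSGrad (Reddi et al., 2018) with one global step size. Assuming exact, bounded gradients and no momentum, it gives convergence for every learning rate $\eta>0$, provided the step sizes $\eta_t$ do not tend to $2/\lambda_{\max}$.

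Nearly all of the original proof goes into excluding a limit above the threshold. The difficulty is that some components of the error grow while others shrink, so the norm of the error need not be monotone. However, these components never have to be compared, because one growing coordinate already makes the gradient unbounded. We make two contributions.

- We give a short proof of the theorem, including linear convergence, without assuming bounded gradients.
- We show that the iterates never converge in the exceptional case, while the midpoints of consecutive iterates converge in every case.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, and Section 4 gives two examples that explain their form. Appendix A contains the complete proofs.

## 2 Preliminaries and Background

**Problem setup.** We minimize
$$L(\boldsymbol\theta)=\tfrac12(\boldsymbol\theta-\boldsymbol\theta^*)^\intercal H(\boldsymbol\theta-\boldsymbol\theta^*)+c$$
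over $\mathbb R^d$, where $H$ is symmetric positive definite. The starting point is $\boldsymbol\theta_1\ne\boldsymbol\theta^*$, the gradient at time $t$ is $\boldsymbol g_t=H(\boldsymbol\theta_t-\boldsymbol\theta^*)$, and norms are Euclidean.

Let $\lambda_1>\dots>\lambda_k>0$ be the eigenvalues of $H$ on whose eigenspaces $\boldsymbol\theta_1-\boldsymbol\theta^*$, or equivalently $\boldsymbol g_1$, has a nonzero projection. Then $\lambda_1$ is the top eigenvalue $\lambda_{\max}$, unless the initial error is orthogonal to the top eigenspace. In that event Wang and Wiens also pass to $\lambda_1$, by reindexing the eigenvalues in their proof. Section 4.1 shows that this convention is necessary.

**Optimization Algorithm.** Fix $\eta>0$ and $\beta_2\in[0,1)$, and set $v_0=\hat v_0=0$. Without momentum ($\beta_1=0$), AdaSGDMax is
$$v_t=\beta_2v_{t-1}+(1-\beta_2)\|\boldsymbol g_t\|^2,\qquad \hat v_t=\max\Big\{\hat v_{t-1},\ \frac{v_t}{1-\beta_2^t}\Big\},$$
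$$\eta_t=\eta\sqrt{d/\hat v_t},\qquad \boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta_t\boldsymbol g_t .$$
The step sizes are positive and nonincreasing, so they have a limit $\eta^*\ge0$.

**The Original Proof.** The only earlier proof of the theorem that we know is in Appendix E of Wang and Wiens (2020). Supposing $\eta^*>2/\lambda_1$, it separates the steps at which the error norm rises from those at which it does not. It then bounds two waiting times, one of them through an auxiliary constant placed between the top two eigenvalues. Finally, it transfers growth from the error norm to the gradient norm, and from there to $v_t$. We keep three ingredients of that proof: diagonalization, the limit $\eta^*$, and the geometric growth of the top coordinate. **We show that none of the estimates comparing coordinates is needed.**

**Convergence of Related Methods.** Analyses of AdaGrad-Norm show that a step size which has fallen below the stability threshold cannot go on to vanish (Ward et al., 2019; Xie et al., 2020). The first step of our proof is a qualitative form of that idea. Yang et al. (2023) analyze scalar AMSGrad without bounded gradients, taking $\beta_1=\beta_2=0$ and a decaying learning rate, and they note that a constant learning rate may fail.

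Closest in technique is Proposition 7 of Y. Wang et al. (2026), which treats a different nonincreasing step size, built from curvature estimates. It also works in the eigen-coordinates of a quadratic, and it relies on a lemma identifying the eigenspace that eventually dominates. **Our argument does not need any eigenspace to dominate.** For the oscillations of RMSProp and Adam on quadratics, see Loh et al. (2026) and Fong and Yang (2026).

## 3 Proposed approach – one coordinate at a time

In an eigenbasis, each update multiplies the $i$th coordinate of the gradient by $1-\eta_t\lambda_i$. The limits of these multipliers decide convergence, so the only task is to locate $\eta^*$.

**Theorem 3.1 (AdaSGDMax converges except at the threshold).** *For every $\eta>0$, the gradients are bounded and $0<\eta^*\le2/\lambda_1$. If $\eta^*\neq2/\lambda_1$, then $\boldsymbol\theta_t\to\boldsymbol\theta^*$ linearly. If $\eta^*=2/\lambda_1$, then $\boldsymbol\theta_t$ does not converge.*

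This contains the theorem of Wang and Wiens, with their boundedness hypothesis now part of the conclusion. Table 1 compares the two arguments.

| Goal | Wang and Wiens (2020) | This work |
|---|---|---|
| Bounded gradients | Assumed | Proved in two sentences |
| $\eta^*>0$ | From bounded gradients | The same |
| $\eta^*\le2/\lambda_1$ | Two cases, two waiting times, an eigenvalue gap, a transfer between norms | One scalar inequality |
| Convergence | Via the claim that $\eta_t$ freezes on entering the stable range | The multipliers have limits in $(-1,1)$ |

*Table 1: What each proof uses.*

Wang and Wiens also read off from their proof that the unstable phase is brief and that the method ends up as gradient descent with a fixed step size. The short proof gives precise versions of both statements.

**Corollary 3.1.1 (The step size settles).** *If $\eta_t\ge(2+\delta)/\lambda_1$ with $\delta>0$, then*
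$$t\le 1+\log_{1+\delta}\Big(\frac{\eta\lambda_1}{2a}\sqrt{\frac d{1-\beta_2}}\Big),$$
*where $a>0$ is the length of the projection of $\boldsymbol g_1$ on the eigenspace of $\lambda_1$. Moreover, if $\eta^*\ne2/\lambda_1$, then $\eta_t=\eta^*$ for all large $t$.*

In the exceptional case the top coordinate oscillates. The familiar device of averaging consecutive iterates removes the oscillation without changing the algorithm.

**Corollary 3.1.2 (Midpoints always converge).** *For every $\eta>0$, we have $(\boldsymbol\theta_t+\boldsymbol\theta_{t+1})/2\to\boldsymbol\theta^*$.*

## 4 Lessons from two examples

**4.1 Observation:** The threshold must refer to the largest eigenvalue present in the initial error.

**Justification:** Take $H=\operatorname{diag}(2,1)$, $\boldsymbol\theta^*=\boldsymbol 0$, $\boldsymbol\theta_1=(0,1)$ and $\eta=\sqrt2$. By induction, $\hat v_t=1$, $\eta_t=2$ and $\boldsymbol\theta_t=(0,(-1)^{t-1})$ for all $t$. The gradients are bounded and the iterates do not converge. This is the exceptional case $\eta^*=2/\lambda_1$, with $\lambda_1=1$. The top eigenvalue of $H$ would give the threshold $1\ne\eta^*$, so the theorem would be false without the reindexing described in Section 2.

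**4.2 Observation:** The step size can keep falling after it enters the stable range.

**Justification:** Take $d=1$, $L(\theta)=\theta^2/2$, $\theta_1=1$, $\eta=3$ and $\beta_2=0.999$. Then $\theta_2=-2$, $\hat v_2=4.999/1.999\approx2.50$, and $\eta_2\approx1.897<2$. Next, $g_3^2\approx3.22$. This is smaller than $g_2^2=4$ but larger than the running average, so $\hat v_3\approx2.74$ and $\eta_3\approx1.812<\eta_2$.

The original proof asserts that the step size is constant from its first entry into the stable range, and this example shows that it need not be. Working with the limit $\eta^*$ avoids the issue.

## 5 Conclusion

The robustness of AdaSGDMax on quadratics follows from a scalar recursion and two properties of the step size: it never increases, and it tends to zero exactly when the gradients are unbounded. Theorem 3.1 therefore holds for every positive step size rule with these properties, including AdaSGDMax without bias correction.

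The argument has limitations. Like the original theorem, it concerns exact gradients, a quadratic loss and $\beta_1=0$. It also identifies the exceptional case through $\eta^*$, and does not describe which initial data lead to it.

## A Theoretical properties

**Theorem 3.1 (AdaSGDMax converges except at the threshold).** *For every $\eta>0$, the gradients are bounded and $0<\eta^*\le2/\lambda_1$. If $\eta^*\neq2/\lambda_1$, then $\boldsymbol\theta_t\to\boldsymbol\theta^*$ linearly. If $\eta^*=2/\lambda_1$, then $\boldsymbol\theta_t$ does not converge.*

*Proof.* Write $\boldsymbol g_1=\sum_{i=1}^k g_{1,i}\boldsymbol u_i$, where the $\boldsymbol u_i$ are orthonormal, $H\boldsymbol u_i=\lambda_i\boldsymbol u_i$, and $g_{1,i}>0$. Since $\boldsymbol g_{t+1}=(I-\eta_tH)\boldsymbol g_t$, we have $\boldsymbol g_t=\sum_i g_{t,i}\boldsymbol u_i$ with
$$g_{t+1,i}=(1-\eta_t\lambda_i)\,g_{t,i}.\tag{1}$$
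Also, $v_t/(1-\beta_2^t)$ is a weighted average of $\|\boldsymbol g_1\|^2,\dots,\|\boldsymbol g_t\|^2$ whose last weight is at least $1-\beta_2$. Hence
$$(1-\beta_2)\|\boldsymbol g_t\|^2\le\hat v_t\le\max_{s\le t}\|\boldsymbol g_s\|^2.\tag{2}$$

**Step 1: The gradients are bounded.** Otherwise $\eta^*=0$, by the left inequality in (2). But then all multipliers in (1) eventually lie in $[0,1]$, so the gradients are bounded after all.

**Step 2: $0<\eta^*\le2/\lambda_1$.** Step 1 and the right inequality in (2) give $\eta^*>0$. If $\eta^*\lambda_1>2$, then (1) and $\eta_t\ge\eta^*$ give
$$|g_{t,1}|\ge(\eta^*\lambda_1-1)^{t-1}g_{1,1}\to\infty,$$
contradicting Step 1.

**Step 3: Conclusion.** If $\eta^*<2/\lambda_1$, each multiplier in (1) tends to $1-\eta^*\lambda_i\in(-1,1)$. So for some $\rho<1$ and all large $t$, every multiplier has absolute value at most $\rho$. The error $\boldsymbol\theta_t-\boldsymbol\theta^*$ has coordinates $g_{t,i}/\lambda_i$, so for these $t$,
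$$\|\boldsymbol\theta_{t+1}-\boldsymbol\theta^*\|\le\rho\,\|\boldsymbol\theta_t-\boldsymbol\theta^*\|.$$
If $\eta^*=2/\lambda_1$, then $1-\eta_t\lambda_1\le-1$ for all $t$. Thus $g_{t,1}$ alternates in sign without shrinking, and $\boldsymbol\theta_t$ does not converge. ∎

**Proof of Corollary 3.1.1.** Suppose $\eta_t\lambda_1\ge2+\delta$. The same then holds at all earlier times. Since $a=g_{1,1}$, (1) and (2) give
$$(1+\delta)^{t-1}a\le\|\boldsymbol g_t\|\le\sqrt{\frac{\hat v_t}{1-\beta_2}}=\frac{\eta}{\eta_t}\sqrt{\frac d{1-\beta_2}}\le\frac{\eta\lambda_1}{2}\sqrt{\frac d{1-\beta_2}}.$$
Taking logarithms proves the first claim.

If $\eta^*\ne2/\lambda_1$, then $\|\boldsymbol g_t\|^2\to0$, so its exponential average $v_t$ also tends to $0$. For all large $t$ we then have $v_t/(1-\beta_2^t)<\hat v_1\le\hat v_{t-1}$, and so $\hat v_t=\hat v_{t-1}$. ∎

**Proof of Corollary 3.1.2.** By (1), the error of the midpoint has coordinates
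$$\Big(\frac1{\lambda_i}-\frac{\eta_t}2\Big)\,g_{t,i}.$$
By Theorem 3.1, both factors are bounded and $0<\eta^*\lambda_i\le2$. If $\eta^*\lambda_i=2$, the first factor tends to $0$. Otherwise the multiplier in (1) has its limit in $(-1,1)$, and the second factor tends to $0$. ∎
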